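\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{Short proofs of the fast approximations of pseudo-observations for right-censored and interval-censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bouaziz showed that jackknife pseudo-observations of the survival function and of the Restricted Mean Survival Time (RMST) can be obtained from a single fit of the model, up to a negligible error. We give simpler proofs of his formulas. For the main result, which concerns parametric models and covers interval-censored data, the estimator is written exactly as a sample mean. The formula then follows from one application of the mean value inequality, without a preliminary expansion of the parameter estimator or any rate of convergence. For right-censored data, a telescoping sum replaces the Von Mises calculus and gives an explicit error bound of order $1/n$, uniform in time and over individuals.
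\end{abstract}

\section{Introduction}

In time to event analysis, censoring prevents the direct use of regression methods for quantities such as a survival probability or the RMST. The pseudo-observations of~\cite{AKR} get around this by assigning to every individual a complete response, computed by the jackknife. The price is one new fit for each of the $n$ individuals. This is especially costly under interval-censoring, where every fit is iterative.

In~\cite{B}, Bouaziz gave two approximations that avoid refitting. His Proposition~1 deals with the Kaplan-Meier estimator and, as he points out, also follows from the Von Mises expansions in~\cite{GGS} and~\cite{JM}. That approach was developed in $p$-variation norms in~\cite{OPP}, and pseudo-observations based on the infinitesimal jackknife of~\cite{J} were studied in~\cite{PAO}. Explicit leave-one-out calculations for the Kaplan-Meier estimator go back at least to~\cite{GM} and~\cite{SW}. The main result of~\cite{B} is its Proposition~2, which holds for a general parametric model. It is proved there by expanding the full-sample and leave-one-out estimators around the true parameter and showing that the second order terms cancel.

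Leave-one-out maximum likelihood estimators have a long history of their own. In~\cite{St} the score is expanded between the two estimators, and in~\cite{R} the jackknife is justified under Cram\'er's conditions. Finite sample bounds are given in~\cite{K} and~\cite{G}, and an exact identity involving an integrated Hessian can be found in~\cite[Lemma~4.1]{L}. To deduce Bouaziz's formula along these lines, one first solves for the change in the parameter and then transfers it to the survival function by a second expansion.

Our proof works directly with the pseudo-observation. The pseudo-observations of a sample mean are its terms, and the likelihood equation makes any plug-in estimator an exact sample mean. The terms of this mean depend on the estimated parameter, but they can be chosen so that their average is almost constant in it. A single inequality then gives the result. For the Kaplan-Meier estimator we use an exact identity which already has the shape of the approximation.

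Section~\ref{sec:back} fixes the notation. Sections~\ref{sec:RC} and~\ref{sec:IC} state the results for right-censored and interval-censored data, numbered as in~\cite{B}, and compare the arguments with earlier ones. Complete proofs, which are independent of each other, are given in the Appendix.

\section{Background on pseudo-observations}\label{sec:back}

Let $X_1,X_2,\ldots$ be independent copies of an observation $X$, which carries partial information on an event time $T^*$ with survival function $S$. The targets are $S(t)$ and the RMST $\int_0^\tau S(t)dt$, where $0<\tau<\infty$. For an estimator $\hat\theta$ based on $X_1,\ldots,X_n$, write $\hat\theta^{(-l)}$ for the same estimator computed without $X_l$. The $l^{\text{th}}$ pseudo-observation $\hat\theta_{(l)}=n\hat\theta-(n-1)\hat\theta^{(-l)}$ satisfies
\begin{align}\label{eq:pseudo}
\hat\theta_{(l)}-\hat\theta=(n-1)\big(\hat\theta-\hat\theta^{(-l)}\big),\qquad
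\hat\theta_{(l)}-\hat\theta^{(-l)}=n\big(\hat\theta-\hat\theta^{(-l)}\big).
\end{align}
Limits are taken as $n\to\infty$, with $l$ fixed unless uniformity is stated. We use the Euclidean norm for vectors and the operator norm for matrices.

\section{The approximation for right-censored data}\label{sec:RC}

Here $X=(T,\Delta)$, with $T=T^*\wedge C$ and $\Delta=\ind(T^*\le C)$ for a censoring time $C$. Put $N_i(t)=\ind(T_i\le t,\Delta_i=1)$, $Y(t)=\sum_i\ind(T_i\ge t)$ and $\hat H=Y/n$. The Nelson-Aalen estimator and the martingale residuals are the step functions with jumps
\begin{align*}
d\hat\Lambda(u)=\frac{\sum_i dN_i(u)}{Y(u)},\qquad d\hat M_l(u)=dN_l(u)-\ind(T_l\ge u)\,d\hat\Lambda(u)
\end{align*}
at the observed event times $u$. The Kaplan-Meier estimator is $\hat S(t)=\prod_{v\le t}(1-d\hat\Lambda(v))$. Let $\hat S_{\setminus u}(t)$ denote this product with the factor at $u$ left out.

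\begin{proposition}\label{prop:KM}
Assume $\mathbb P(T\ge\tau)>0$. Then, uniformly in $l\le n$ and $t\in[0,\tau]$,
\begin{align}\label{eq:ties}
\hat S_{(l)}(t)=\hat S(t)-\int_0^t\hat S_{\setminus u}(t)\frac{d\hat M_l(u)}{\hat H(u)}+\OP(1/n).
\end{align}
If $T^*$ has a continuous distribution then, with the same uniformity,
\begin{align}
\hat S_{(l)}(t)&=\hat S(t)-\hat S(t)\int_0^t\frac{d\hat M_l(u)}{\hat H(u)}+\OP(1/n),\label{eq:KM}\\
\int_0^\tau\hat S_{(l)}(t)dt&=\int_0^\tau\hat S(t)dt-\int_0^\tau\int_u^\tau\hat S(t)dt\,\frac{d\hat M_l(u)}{\hat H(u)}+\OP(1/n).\label{eq:KMrmst}
\end{align}
\end{proposition}

Equations~\eqref{eq:KM} and~\eqref{eq:KMrmst} are those of~\cite[Proposition~1]{B}, with $\OP(1/n)$ in place of $\oP(1)$. The proof telescopes a difference of two finite products, which is the discrete form of the Duhamel equation (see~\cite{GJ}). No functional is differentiated, and the only limit theorem is the law of large numbers for the proportion $\hat H(\tau)$.

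Continuity is implicit in~\cite{B} and cannot be dropped from~\eqref{eq:KM}. Suppose there is no censoring, $T^*$ is uniform on $\{1,2\}$ and $t=\tau=1$. The pseudo-observation is then $0$ or $1$, while the approximation in~\eqref{eq:KM} tends to $1/4$ or $3/4$. Equation~\eqref{eq:ties} is the form that allows for ties.

\section{The approximation for interval-censored data}\label{sec:IC}

\subsection{The parametric formula}

Let $S(t;\alpha)=\exp(-\Lambda(t;\alpha))$, $\alpha\in\Theta\subset\mathbb R^d$, be a model for the survival function, with true parameter $\alpha_0$, and let $f(X;\alpha)$ be the likelihood of one observation. Under interval-censoring, $X=(L,R)$ brackets $T^*$. Then $f(X;\alpha)$ is $S(L;\alpha)-S(R;\alpha)$ if $L<R$, with $S(\infty;\alpha)=0$, and is the density of $T^*$ at $L$ if $L=R$. As in~\cite{B}, the result does not depend on this particular form. Let $\hat\alpha$ be the maximum likelihood estimator and set
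\begin{align*}
I_n(\alpha)=-\frac1n\sum_{i=1}^n\nabla^2\log f(X_i;\alpha),\qquad \hat I=I_n(\hat\alpha),\qquad I=-\mathbb E\big(\nabla^2\log f(X;\alpha_0)\big).
\end{align*}
In~\cite{B} the standard regularity conditions of likelihood theory are assumed without being listed. We need only the following ones, on some open ball $B\subset\Theta$ centred at $\alpha_0$.
\begin{itemize}
\item[(i)] Almost surely, $\log f(X;\cdot)$ is twice continuously differentiable on $B$. Moreover, $I$ is invertible and $\mathbb E\sup_{\alpha\in B}\|\nabla^2\log f(X;\alpha)\|<\infty$.
\item[(ii)] The estimator $\hat\alpha$ tends to $\alpha_0$ in probability.
\item[(iii)] At each time $t$ considered, $\Lambda(t;\cdot)$ is continuously differentiable on $B$. For the RMST, in addition, $\int_0^\tau\sup_{\alpha\in B}\|\nabla S(t;\alpha)\|dt<\infty$.
\end{itemize}
Condition (i) follows from Cram\'er's conditions, and the bound in (iii) is the usual one for differentiating under an integral. The proof in~\cite{B} also takes (ii) from likelihood theory. It further uses the asymptotic normality of $\hat\alpha$ and the second derivatives of $\Lambda$, which are not needed here.

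\begin{proposition}\label{prop:param}
Assume (i) and (ii). For every continuously differentiable $G:B\to\mathbb R^p$, with Jacobian matrix $\dot G$,
\begin{align}\label{eq:G}
nG(\hat\alpha)-(n-1)G(\hat\alpha^{(-l)})=G(\hat\alpha)+\dot G(\hat\alpha)\hat I^{-1}\nabla\log f(X_l;\hat\alpha)+\oP(1).
\end{align}
In particular, under (iii),
\begin{align*}
nS(t;\hat\alpha)-(n-1)S(t;\hat\alpha^{(-l)})=S(t;\hat\alpha)-S(t;\hat\alpha)\nabla\Lambda(t;\hat\alpha)^\top\hat I^{-1}\nabla\log f(X_l;\hat\alpha)+\oP(1)
\end{align*}
and
\begin{align*}
&n\int_0^\tau S(t;\hat\alpha)dt-(n-1)\int_0^\tau S(t;\hat\alpha^{(-l)})dt\\
&\quad=\int_0^\tau S(t;\hat\alpha)dt-\int_0^\tau S(t;\hat\alpha)\nabla\Lambda(t;\hat\alpha)^\top dt\;\hat I^{-1}\nabla\log f(X_l;\hat\alpha)+\oP(1).
\end{align*}
All three relations remain true with $(\alpha_0,I)$ in place of $(\hat\alpha,\hat I)$ on their right-hand sides.
\end{proposition}

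This contains every assertion of~\cite[Proposition~2]{B}. The proof is in Section~\ref{sec:proof2}. In Section~\ref{sec:pch} we check that the smoothness and domination requirements hold automatically in the piecewise constant hazard model used in~\cite{B}.

\subsection{Comparison with earlier arguments}

When $\hat\alpha$ and $\hat\alpha^{(-l)}$ are each expanded around $\alpha_0$, the quadratic remainders are of order $1/n$, so they survive multiplication by $n$. In~\cite{B} their cancellation therefore has to be established three times: for the parameter, for the cumulative hazard and for the exponential function.

The shortest alternative that we know how to assemble from the literature follows~\cite{St} and~\cite[Lemma~4.1]{L}. It has three steps. The difference of the two likelihood equations is written with a Hessian integrated between $\hat\alpha^{(-l)}$ and $\hat\alpha$. This random matrix is inverted, which gives the limit of $n(\hat\alpha-\hat\alpha^{(-l)})$. Finally $G$ is expanded. Below, these three steps are replaced by the single inequality~\eqref{eq:key}, and both arguments use the same law of large numbers for $I_n$. That route is already short, so the saving over it is smaller than the saving over~\cite{B}.

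The ingredients of our argument are classical. The average $\bar\varphi$ that appears in the proof is the one-step (Fisher scoring) correction of $G$, and the vanishing of its limiting derivative is Neyman's orthogonality property. For $G(\alpha)=\alpha$ it is the kind of contraction on which the fixed point arguments of~\cite{K} rest. Appending $\alpha$ to $G$ is the familiar stacking device of M-estimation (see~\cite{SB}). What we add is their combination into an inequality for the pseudo-observation itself.

\section{Conclusion}

Both approximation formulas of~\cite{B} follow from an exact identity and a first order bound. In parametric models the identity also explains the formula: the approximate pseudo-observations are the terms of a sample mean that equals the estimator and is insensitive to the parameter. The conditional mean of these quantities given covariates, studied in Propositions~3 and~4 of~\cite{B}, is a separate question which we have not addressed.

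\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:KM}}

Put $m=Y(\tau)$ and $\kappa=n/m$. Since $m/n\to\mathbb P(T\ge\tau)>0$, we may work on the event $m\ge2$. Fix $l\le n$ and $t\le\tau$, and let $u,v$ range over the distinct observed event times in $[0,t]$. Write $a_u=d\hat\Lambda(u)$ and $b_u=d\hat\Lambda^{(-l)}(u)$, both of which lie in $[0,1]$. Then
\begin{align}\label{eq:jump}
a_u-b_u=\frac{d\hat M_l(u)}{Y(u)-1}.
\end{align}
Indeed, both sides vanish if $T_l<u$, and otherwise $(Y(u)-1)b_u=Y(u)a_u-dN_l(u)$. Changing the factors of the product one at a time gives
\begin{align*}
\hat S(t)-\hat S^{(-l)}(t)=-\sum_u w_u(a_u-b_u),\qquad w_u=\prod_{v<u}(1-a_v)\prod_{v>u}(1-b_v).
\end{align*}
By~\eqref{eq:pseudo} and~\eqref{eq:jump} we obtain the exact formula
\begin{align}\label{eq:exact}
\hat S_{(l)}(t)=\hat S(t)-\sum_u w_u\,\frac{n-1}{Y(u)-1}\,d\hat M_l(u).
\end{align}

It remains to compare coefficients. We have $0\le w_u\le1$, $1/\hat H(u)\le\kappa$ and $\sum_u|d\hat M_l(u)|\le1+\hat\Lambda(\tau)\le1+\kappa$. Moreover,
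\begin{align*}
0\le\frac{n-1}{Y(u)-1}-\frac1{\hat H(u)}=\frac{n-Y(u)}{Y(u)(Y(u)-1)}\le\frac{\kappa}{m-1},\qquad
|w_u-\hat S_{\setminus u}(t)|\le\sum_v|a_v-b_v|\le\frac{1+\kappa}{m-1}.
\end{align*}
The remainder in~\eqref{eq:ties} is therefore at most $\kappa(\kappa+1)(\kappa+2)/(m-1)$ in absolute value.

If $T^*$ has a continuous distribution, then almost surely no two events are tied, so that $|\hat S_{\setminus u}(t)-\hat S(t)|\le a_u\le1/m$. The remainder in~\eqref{eq:KM} is then at most $\kappa(\kappa+1)(\kappa+3)/(m-1)$. Both bounds are $\OP(1/n)$ and depend on neither $l$ nor $t$. Integrating~\eqref{eq:KM} over $[0,\tau]$ gives~\eqref{eq:KMrmst}.\qed

\subsection{Proof of Proposition~\ref{prop:param}}\label{sec:proof2}

Write $\check\alpha=\hat\alpha^{(-l)}$. This is the maximum likelihood estimator from $n-1$ observations, so it is consistent by (ii). We work on the event, of probability tending to one, that $\hat\alpha$ and $\check\alpha$ lie in $B$. Each of them then solves its likelihood equation.

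We first recall the standard fact that, over the segment joining the two estimators,
\begin{align}\label{eq:LLN}
\sup_{\alpha\in[\check\alpha,\hat\alpha]}\|I_n(\alpha)-I\|=\oP(1).
\end{align}
For small $\delta>0$, let $\omega_\delta(x)=\sup_{\|\alpha-\alpha_0\|\le\delta}\|\nabla^2\log f(x;\alpha)-\nabla^2\log f(x;\alpha_0)\|$. With probability tending to one, the supremum in~\eqref{eq:LLN} is at most $\|I_n(\alpha_0)-I\|+n^{-1}\sum_i\omega_\delta(X_i)$. By the law of large numbers this tends to $\mathbb E\,\omega_\delta(X)$, which tends to $0$ with $\delta$ by (i) and dominated convergence.

Appending the coordinates of $\alpha$ to those of $G$ only strengthens the claim, so we may assume that $\|\hat\alpha-\check\alpha\|\le\|G(\hat\alpha)-G(\check\alpha)\|$. Let $\hat G_{(l)}$ be the left-hand side of~\eqref{eq:G}, and define
\begin{align*}
A=\dot G(\alpha_0)I^{-1},\qquad \varphi_i(\alpha)=G(\alpha)+A\nabla\log f(X_i;\alpha),\qquad \bar\varphi=\frac1n\sum_{i=1}^n\varphi_i.
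\end{align*}
The Jacobian matrix of $\bar\varphi$ is $\dot G(\alpha)-AI_n(\alpha)$. Let $\varepsilon_n$ be the maximum of its norm on $[\check\alpha,\hat\alpha]$. By~\eqref{eq:LLN}, the continuity of $\dot G$ and the choice of $A$, we have $\varepsilon_n=\oP(1)$.

The two likelihood equations give
\begin{align*}
nG(\hat\alpha)=\sum_{i=1}^n\varphi_i(\hat\alpha),\qquad (n-1)G(\check\alpha)=\sum_{i\ne l}\varphi_i(\check\alpha).
\end{align*}
Subtract them, and apply the mean value inequality and then~\eqref{eq:pseudo}:
\begin{align}\label{eq:key}
\|\hat G_{(l)}-\varphi_l(\check\alpha)\|
=n\|\bar\varphi(\hat\alpha)-\bar\varphi(\check\alpha)\|
\le\varepsilon_n\,n\|G(\hat\alpha)-G(\check\alpha)\|
=\varepsilon_n\|\hat G_{(l)}-G(\check\alpha)\|.
\end{align}
By the triangle inequality,
\begin{align*}
(1-\varepsilon_n)\|\hat G_{(l)}-\varphi_l(\check\alpha)\|\le\varepsilon_n\|\varphi_l(\check\alpha)-G(\check\alpha)\|.
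\end{align*}
The functions $\varphi_l$ and $G$ are continuous and do not depend on $n$, so $\varphi_l(\check\alpha)\to\varphi_l(\alpha_0)$ and $G(\check\alpha)\to G(\alpha_0)$ in probability. Hence $\hat G_{(l)}=\varphi_l(\alpha_0)+\oP(1)$, which is~\eqref{eq:G} with $(\alpha_0,I)$ on the right. The version with $(\hat\alpha,\hat I)$ follows by continuity, since $(\hat\alpha,\hat I)\to(\alpha_0,I)$ in probability by (ii) and~\eqref{eq:LLN}.

Finally, take $G(\alpha)=S(t;\alpha)$ or $G(\alpha)=\int_0^\tau S(t;\alpha)dt$. By (iii) and dominated convergence, these functions are continuously differentiable, with gradients $-S(t;\alpha)\nabla\Lambda(t;\alpha)$ and $-\int_0^\tau S(t;\alpha)\nabla\Lambda(t;\alpha)dt$.\qed

\subsection{The regularity conditions in the piecewise constant hazard model}\label{sec:pch}

This illustration is not used in the proofs above. For cuts $0=c_0<\cdots<c_d=\infty$, the model is $\Lambda(t;\alpha)=e(t)^\top\alpha$, with $e_k(t)=(t\wedge c_k-c_{k-1})^+$. Suppose that all coordinates of $\alpha_0$ are positive, and choose $B$ on which they are at least some $\eta>0$. Since $\|\nabla S(t;\alpha)\|\le\|e(t)\|\le t$, Condition (iii) holds.

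The Hessian of $\log f(X;\alpha)$ is zero for a right-censored observation. For an exact observation in $(c_{k-1},c_k]$ it has norm $\alpha_k^{-2}$. If $L<R<\infty$, the vector $h=e(R)-e(L)$ is nonzero with nonnegative coordinates, and
\begin{align*}
\log f(X;\alpha)=-e(L)^\top\alpha+\log\big(1-\exp(-h^\top\alpha)\big),\qquad
\nabla^2\log f(X;\alpha)=-\frac{hh^\top}{4\sinh^2(h^\top\alpha/2)}.
\end{align*}
As $2\sinh(h^\top\alpha/2)\ge h^\top\alpha\ge\eta\|h\|$, the Hessian has norm at most $\eta^{-2}$ on $B$ in all cases. Thus only the invertibility of $I$ and the consistency of $\hat\alpha$ depend on the inspection scheme.

\end{document}
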